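# Exponential Complexity and Logarithmic Convergence of a Globally Convergent Particle Swarm Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithm DF-2a of Campana, Fasano and Peri takes one of its search directions from a particle swarm, whose probing radius decays like $k^{-\beta}$. For objectives bounded below with Lipschitz gradient, and coordinate probes, we show that its worst-case number of iterations to reach gradient norm $\varepsilon$ is $\exp(\Theta(\varepsilon^{-1/\beta}))$. The lower bound is attained by the basic implementation, which tries the swarm direction first, never enlarges the stepsize and omits the optional search step. It holds on one strongly convex quadratic in the plane, for all admissible swarm coefficients. On the same quadratic, every run of this implementation from an open set of initial swarms has gradient norm of order $(\log k)^{-\beta}$ infinitely often. This last result needs the swarm coefficients to approach their limits summably, which is automatic if $\beta>1$.

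**Key Words:** Particle Swarm Optimization, Derivative-free methods, Worst-case complexity, Lower bounds.

**AMS Subject Classification:** 90C56, 90C59, 90C60.

## 1 Introduction

When each function value comes from a simulation, a convergence guarantee is useful only if it takes effect within a reasonable number of evaluations. We examine this issue for a hybrid of Particle Swarm Optimization (PSO) [8] and direct search [9], applied to

$$\min_{x\in\mathbb R^n} f(x). \tag{1}$$

Campana, Fasano and Peri [3] proposed Algorithm DF-2a, which builds on the framework of Lucidi and Sciandrone [11]. It searches along $n$ independent directions and along one more, pointing from the worst to the best of $2n$ points sampled by the swarm. The sampling radius follows a prescribed schedule $\xi_k=\beta_1/(k+1)^\beta$. Proposition 7.1 of [3] states that $\liminf_k\|\nabla f(x^k)\|=0$, and gives no rate.

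Later work on related methods would suggest a polynomial bound. Direct search with positive spanning sets and sufficient decrease needs $O(\varepsilon^{-2})$ iterations to reach $\|\nabla f\|\le\varepsilon$ [12], and $O(\log(1/\varepsilon))$ under strong convexity [5]. Both bounds hold even if the stepsize is never enlarged [10]. Linesearch methods also satisfy an $O(\varepsilon^{-2})$ bound [2]; see [6] for a survey.

On the negative side, Audet [1] showed by examples that the qualitative theory of pattern search is tight. Closest to our mechanism, Huang and Zhang [7] showed that probabilistic direct search may fail to converge when polls without a descent direction shrink the stepsize too often. We know of no earlier rate or lower bound for DF-2a.

We determine which rate can be added to the result of [3], when the $n$ independent directions are the coordinate ones.

1. If $f$ is bounded below and has a Lipschitz gradient, $\exp(O(\varepsilon^{-1/\beta}))$ iterations suffice (Proposition 3.1).
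2. The basic implementation in Table 1, which never enlarges the stepsize, can need $\exp(\Omega(\varepsilon^{-1/\beta}))$ iterations on a fixed strongly convex quadratic in $\mathbb R^2$ (Proposition 4.1). Here the initial swarm depends on $\varepsilon$.
3. On the same quadratic, every run of that implementation from a fixed open set of initial swarms oscillates forever between the rates $k^{-\beta}$ and $(\log k)^{-\beta}$ (Proposition 5.1). For $\beta\le1$ this needs an additional summability condition on the swarm coefficients.

Superscripts on vectors and subscripts on scalars denote the iteration, $e_j$ is the $j$-th unit vector, and $\|\cdot\|$ is the Euclidean norm. Our $\beta$ is the parameter $\beta_2$ of [3]. The positive constants $c,C$ may change from line to line.

Section 2 describes the algorithm and Section 3 proves the upper bound. Sections 4 and 5 contain the two lower bounds.

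## 2 The optimization framework

The parameters are $\alpha_0,\gamma,\beta_1,\beta,\kappa>0$ and $\theta\in(0,1)$. There are $n$ particles $z_j^k$, with velocities $v_j^k$. The *personal best* $p_j^k$ is a best point among $z_j^0,\dots,z_j^k$. Once the iterate $x^{k+1}$ is known, the swarm moves by

$$v_j^{k+1}=\lambda_j^kv_j^k+\sum_h\nu_{hj}^k(p_h^k-z_j^k)+(1+\omega_j^k)(x^{k+1}-z_j^k),\qquad z_j^{k+1}=z_j^k+v_j^{k+1}. \tag{2}$$

This is formula (27) of [3], with each product of coefficients renamed. Conditions (1)–(3) of Assumption 7.1 in [3] take the following form, which we assume throughout.

**Assumption 2.1** *There are numbers $\eta_k\le\kappa\xi_k$ such that $|\lambda_j^k|+\sum_h|\nu_{hj}^k|+|\omega_j^k|\le\eta_{k+1}$ for all $j,k$.*

The coefficients are otherwise arbitrary. If they are random, our results hold for every realization.

> **Data.** Choose $z_j^0,v_j^0$, $j=1,\dots,n$. Let $x^0$ be the worst initial particle, and set $k=0$.
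>
> **Step 0.** Evaluate $f$ at the particles $z_j^k$ and at the *probes* $z_j^k+\xi_ke_j$. Let $w_1^k$ be the best and $w_{2n}^k$ the worst of these points. Set $d^k=(w_1^k-w_{2n}^k)/\xi_k$.
>
> **Step 1.** (Optional search, omitted.)
>
> **Step 2.** Test $f(x^k+\alpha_kd)\le f(x^k)-\gamma\alpha_k^2$ for $d=d^k,e_1,\dots,e_n$, in this order. At the first $d$ that passes (*success*), set $y^k=x^k+\alpha_kd$ and $\alpha_{k+1}=\alpha_k$, and go to Step 4.
>
> **Step 3.** (*Failure.*) Set $y^k=x^k$ and $\alpha_{k+1}=\theta\alpha_k$.
>
> **Step 4.** Let $x^{k+1}$ be the better of $y^k$ and $w_1^k$. Apply (2), increase $k$, and go to Step 0.

**Table 1.** The basic implementation of Algorithm DF-2a. Ties are broken arbitrarily.

The coordinate directions and the priority of $d^k$ are the choices suggested in [3, Remark 7.1]. Table 1 settles the other options of [3] as follows.

- Step 1 of [3] may accept any point that lowers $f$ by $\gamma\alpha_k$, and Step 2 may use any stepsize at least $\alpha_k$. We call *general* an implementation that may use these options, in any order of the directions, and that reaches Step 3 only after all $n+1$ tests with stepsize $\alpha_k$ have failed.
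- Step 4 of [3] also compares with older particles and probes. None of them is better than $x^k$, so we discard them.
- When $y^k$ wins in Step 4, [3] leaves the new particles free. Its convergence proof needs
$$\|z_j^k-x^k\|\le c_2\xi_k\quad\text{for all } j,k, \tag{3}$$
which it derives from the swarm update. We therefore apply (2) in this case too.
- In [3], positions and velocities are projected onto a large ball or box. For the lower bounds we let this set contain the ball of radius $\beta_1+1$ about the origin. The projections are then inactive in all the runs we construct.

For $k\ge2$, the particles $z_j^k$ are computed from the set
$$M_k=\{x^k\}\cup\{z_j^{k-1},z_j^{k-2},p_j^{k-1}:\ j=1,\dots,n\}.$$
No point of $M_k$ is better than $x^k$. By (2),
$$\|z_j^k-x^k\|\le\eta_k\operatorname{diam}M_k. \tag{4}$$
The same bound holds in each coordinate, with the diameter replaced by the width of $M_k$ in that coordinate.

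## 3 Preliminary results: an upper bound

The next proof is a quantitative form of an argument in [11], followed by a counting argument as in [12].

**Proposition 3.1** *Let $f$ be bounded below and have an $L$-Lipschitz gradient. Consider a general implementation for which (3) holds. Then, for all small $\varepsilon>0$, some $k\le\exp(C\varepsilon^{-1/\beta})$ satisfies $\|\nabla f(x^k)\|\le\varepsilon$. The constant $C$ depends only on $n$, $L$, $c_2$, the parameters and an upper bound $F$ on $f(x^0)-\inf f$.*

**Proof.** Put $R=2c_2+2$ and $g=\nabla f(x^k)$. The $2n$ sampled points lie within $R\xi_k/2$ of $x^k$, so $\|d^k\|\le R$. At a failure, Taylor's formula gives
$$-g_j\le(\gamma+L/2)\alpha_k,\qquad -g^Td^k\le(\gamma+LR^2/2)\alpha_k .$$
Moreover $f(w_{2n}^k)-f(w_1^k)\ge f(z_j^k+\xi_ke_j)-f(z_j^k)$. Expanding these four values about $x^k$ yields $g_j\le-g^Td^k+LR^2\xi_k/2$. Hence every failure satisfies
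$$\|\nabla f(x^k)\|\le A(\alpha_k+\xi_k),\qquad A=\sqrt n\,(\gamma+LR^2/2). \tag{5}$$

Let $K=O(\varepsilon^{-1/\beta})$ be the first index with $\xi_K\le\varepsilon/(2A)$. As long as the gradient norm exceeds $\varepsilon$, a failure at $k\ge K$ requires $\alpha_k>\varepsilon/(2A)$. During this time, therefore,
$$\alpha_k\ge\underline\alpha:=\min\{\theta^K\alpha_0,\ \theta\varepsilon/(2A),\ 1\}.$$
Each iteration other than a failure lowers $f$ by at least $\gamma\underline\alpha^2$, so there are at most $F/(\gamma\underline\alpha^2)$ of them. Since $\alpha_k\le\max\{\alpha_0,\sqrt{F/\gamma}\}$, at most $O(\log(1/\underline\alpha))$ failures occur consecutively. Finally, $\log(1/\underline\alpha)=O(\varepsilon^{-1/\beta})$. □

**Remark 3.1** The exponential comes from failures that shrink $\alpha_k$ when the error in (5) is due to $\xi_k$. Model-based methods guard against the analogous effect by checking the model before reducing the radius [4]. Here it suffices to take $\alpha_0\ge\xi_0$ and to set $\alpha_{k+1}=\max\{\theta\alpha_k,\xi_{k+1}\}$ in Step 3 of Table 1. The proof above then gives $\alpha_k\ge c\varepsilon$, and only $O(\log(1/\varepsilon))$ failures after iteration $K$. The bound becomes $O(\varepsilon^{-1/\beta}+\varepsilon^{-2})$.

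## 4 A matching lower bound

From now on $n=2$, the algorithm is that of Table 1, and
$$f=\frac{\gamma}{N}\,q,\qquad N=10^6,\qquad q(x)=\tfrac12\left(7x_1^2+10x_1x_2+4x_2^2\right). \tag{6}$$
The Hessian has condition number below $40$, and $q(x)\ge\|x\|^2/9$. Write
$$g=\nabla q(x)=(7x_1+5x_2,\ 5x_1+4x_2),\qquad \Delta=g_2-g_1=-2x_1-x_2 .$$
We call $-g^Td$ the *slope* of a direction $d$. The test in Step 2 is equivalent to
$$-g^Td\ge(N+q(d))\,\alpha_k. \tag{7}$$
If $\|d\|\le2$ and (7) holds, the step lowers $q$ by at least $\alpha_k/2$ times the slope.

Give the label $0$ to both particles and the label $j$ to the $j$-th probe. Put $e_0=0$ and, with $g$ evaluated at $x^k$,
$$P_0=0,\qquad P_1=g_1+\tfrac72\xi_k,\qquad P_2=g_2+2\xi_k,\qquad\text{so that}\quad P_2-P_1=\Delta-\tfrac32\xi_k .$$
Suppose the particles are within $\zeta$ of $x^k$. Then a sampled point $z$ with label $i$ satisfies
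$$\frac{q(z)-q(x^k)}{\xi_k}=P_i+O\!\left(\frac{\zeta(\|g\|+\xi_k+\zeta)}{\xi_k}\right). \tag{8}$$
If the best and worst points have labels $i$ and $j$, then $d^k=e_i-e_j+O(\zeta/\xi_k)$.

**Proposition 4.1** *Fix any values of the parameters and let $f$ be given by (6). There is $c>0$ with the following property. For every small $\varepsilon>0$ there is a nonempty open set of initial positions and velocities from which every run of Table 1 under Assumption 2.1 satisfies*
$$\|\nabla f(x^k)\|>\varepsilon\qquad\text{for all } k\le\exp(c\,\varepsilon^{-1/\beta}).$$
*Moreover $f(x^0)-\min f=O(\varepsilon^2)$.*

**Proof.** Let $K$ be a large integer; $o(\cdot)$ refers to $K\to\infty$. Set
$$\sigma=\tfrac34(\xi_{K-1}+\xi_K),\qquad \bar x=\tfrac{\sigma}{3}(-5,7),\qquad \alpha=\theta^K\alpha_0,\qquad k_0=\lfloor\alpha^{-1/(2+\beta)}\rfloor .$$
At $\bar x$ we have $g=(0,\sigma)$ and $\Delta=\sigma$.

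*The first $K$ iterations fail.* Suppose first that both particles start at rest at $\bar x$. For $k<K$ we have $P_1>P_2>P_0$, so $d^k=-e_1$. Every step from $\bar x$ along $-e_1$, $e_1$ or $e_2$ strictly increases $q$. Hence these iterations fail and nothing moves.

Only finitely many strict inequalities were used, and (2) amplifies deviations from $\bar x$ by a bounded factor per iteration. So there is an open neighborhood $\Omega_K$ of these initial data, independent of the coefficients, on which the first $K$ iterations still fail. We choose it so that all iterates and particles up to time $K$ lie within $\alpha^2$ of $\bar x$. In particular $\alpha_K=\alpha$.

*The following iterations move by about $\alpha$.* We prove by induction, for $K\le k\le k_0$, that
$$\alpha_k=\alpha,\qquad\|x^k-\bar x\|\le2\alpha k,\qquad\Delta(x^k)\ge\Delta(x^K),\qquad\operatorname{diam}M_k\le3\alpha. \tag{9}$$
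This holds at $k=K$. Assume it up to $k$.

The choice of $k_0$ gives $\alpha k=o(\xi_k)$, so $g=(0,\sigma)+o(\xi_k)$. Thus
$$P_1\ge3\xi_k,\qquad P_2-P_1\ge\tfrac34(\xi_{K-1}-\xi_K)-O(\alpha^2).$$
By (4) we may take $\zeta=3\kappa\xi_k\alpha$. The errors in (8) are then $O(\alpha)$, which is negligible against both gaps. So the best point is a particle, the worst is the second probe, and $d^k=-e_2+O(\alpha)$.

This direction passes (7), increases $\Delta$, and lowers $q$ by at least $\alpha\sigma/2$. The values of the particles differ from $q(x^k)$ by $o(\alpha\sigma)$. Therefore $x^{k+1}=x^k+\alpha d^k$.

For $k>K$, the same estimates at $k-1$ and $k$ show that $z_j^k$ is better than all earlier particles, so $p_j^k=z_j^k$. For $k=K$, the point $p_j^K$ is within $\alpha^2$ of $\bar x$. In both cases every point of $M_{k+1}$ is within $o(\alpha)$ of one of $x^{k-1},x^k,x^{k+1}$. This proves (9) at $k+1$.

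It follows that $\|\nabla f(x^k)\|\ge\gamma\sigma/(2N)\ge cK^{-\beta}$ for all $k\le k_0$, while $k_0\ge e^{cK}$. Take $K$ to be a sufficiently small multiple of $\varepsilon^{-1/\beta}$, rounded down. □

**Remark 4.1** If the particles start at rest at $\bar x$, no stepsize gives a decrease along any of the three directions during the first $K$ iterations. Thus a linesearch, as in Algorithm DF-2b of [3], still needs $\Omega(\varepsilon^{-1/\beta})$ iterations on (6) in the worst case.

## 5 How a single run stalls infinitely often

Proposition 4.1 uses a different initial swarm for each $\varepsilon$. It leaves open that each individual run eventually converges at a polynomial rate. We now exclude this.

**Proposition 5.1** *Fix any values of the parameters, let $f$ be given by (6), and fix a sequence $\{\eta_k\}$ in Assumption 2.1 with $\sum_k\eta_k<\infty$. (For $\beta>1$ one may take $\eta_k=\kappa\xi_k$.) There is a nonempty open set of initial positions and velocities from which every run of Table 1 satisfies*
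$$0<\limsup_{k\to\infty}\,(\log k)^\beta\|\nabla f(x^k)\|<\infty,\qquad 0<\liminf_{k\to\infty}\,k^\beta\|\nabla f(x^k)\|<\infty .$$

The idea is as follows. On the segment $g_1=0$, $0<x_2<\frac72\xi_k$, a collapsed swarm offers no descent direction. The iterate is released once $\xi_k$ has decreased enough for $-e_2$ to be selected. Steps along $-e_2$ increase $\Delta$, so they favor selecting $-e_2$ again. This makes the iterate return to the segment well away from its endpoint. It then waits for a number of iterations proportional to $k$, during which the stepsize becomes exponentially small.

The open set is $\Omega_K$, for a large $K$, and we follow a run from the time $k_0$ of Section 4. The symbol $o(\cdot)$ refers to $K\to\infty$, uniformly in $k\ge k_0$ and in the run. In particular $\xi_k$, $\|x^k\|$ and $\sum_{k\ge k_0}\eta_k$ are $o(1)$. The constants $c,C$ depend only on the parameters.

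For $x_2>0$ put $s=x_2$ and $r=g_1/s$. Direct computation gives
$$g_2=\frac{3+5r}{7}s,\quad \Delta=\frac{3-2r}{7}s,\quad x_1=-\frac{5-r}{7}s,\quad q=\frac{g_1^2+3s^2}{14},\quad s\nabla r=(7,\,5-r). \tag{10}$$
A subscript $k$ denotes the value at $x^k$, and $t_k=s_k/\xi_k$. Note that $\eta_kt_k\le\kappa s_k=o(1)$.

We call the passage from $x^k$ to $x^{k+1}$ a *search move* if $x^{k+1}=y^k\ne x^k$. Otherwise it is a *probe move* if $w_1^k$ is a probe and is accepted, and a *swarm move* in the remaining cases, where $x^{k+1}$ is a particle or $x^k$ itself.

**Lemma 5.1** *For $K$ large and all $k\ge k_0$,*
$$|r_k|\le\tfrac23,\qquad t_k\ge2,\qquad\operatorname{diam}M_k\le6s_k, \tag{11}$$
*and one of the following cases holds.*

- *(a) The best point is a particle and the worst is the first probe. Then $d^k=-e_1+O(\eta_kt_k)$, $\Delta_k\le\frac32\xi_k+o(s_k)$ and $t_k\le7$.*
- *(b) The best point is a particle and the worst is the second probe. Then $d^k=-e_2+O(\eta_kt_k)$ and $\Delta_k\ge\frac32\xi_k-o(s_k)$.*
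- *(c) The best point is the first probe. Then $t_k>5$ and $x_1^{k+1}<-3\xi_{k+1}$. Either $d^k=e_1-e_2+o(1)$, or $d^k=e_1+o(1)$ and $g_2\le o(s_k)$.*

*A swarm move has length at most $6\eta_ks_k$. Step 2 accepts only $d^k$ or $e_1$, and the accepted step has length at most $10^{-5}s_k$ and changes $r$ by at most $10^{-4}$.*

**Proof.** By (9), the bounds (11) hold at $k_0-1$ and $k_0$, with $r=o(1)$ and $1/t=o(1)$. Assume them up to $k$. By (4) the particles are within $6\eta_ks_k$ of $x^k$, so the errors in (8) are $o(s_k)$. By (10),
$$\tfrac5{21}s_k\le\Delta_k\le\tfrac{13}{21}s_k,\qquad g_2\ge-\tfrac1{21}s_k,\qquad\|g\|\le1.2\,s_k .$$

*The three cases.* Either $P_2\ge P_1+s_k/1000$, or else $t_k\le6.4$ and then $P_2\ge P_0+s_k/4$. So the second probe is never the best point, and the best and worst labels differ. The statements in (a) and (b), and the form of $d^k$ in (c), now follow from (8). In case (c), we have $g_1\le-\frac72\xi_k+o(s_k)$. Since $|r_k|\le\frac23$, this gives $t_k\ge5.25-o(1)$.

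*The size of the moves.* At a success, (7) gives $\alpha_k\le2.4s_k/N$, and the bounds on the accepted step follow. If $e_2$ passes (7), then $g_2<0$, so $-g_1\ge\frac35s_k\ge12|g_2|$ and $e_1$ passes as well. Hence $e_2$ is never accepted.

In case (c), every possible move satisfies
$$x_1^{k+1}\le\tfrac17(g_1-5s_k)+\xi_k+10^{-5}s_k\le-3.2\,\xi_k<-3\xi_{k+1}.$$

*The bound on $r$.* Suppose $r_k\le-0.62$. Then $g_1,g_2\le-s_k/70$, so a search move has direction $e_1+o(1)$ or $e_1-e_2+o(1)$. By (10) it increases $r$. If $r_k\ge0.62$, a search move has direction $-e_1+o(1)$ or $-e_2+o(1)$, and it decreases $r$.

An accepted probe is no worse than $z_1^k$ and has the same second coordinate. By the formula for $q$ in (10), its $|r|$ is at most that of $z_1^k$. Thus in all cases
$$|r_{k+1}|\le\max\{|r_k|,0.63\}+C\eta_k .$$
Iterating from $k_0$ gives $|r_{k+1}|\le0.63+o(1)$.

*The bound on $t$.* In case (a), every move changes $s$ by $O(\eta_ks_k)$. In cases (b) and (c), $t_k\ge2.42-o(1)$, and $s$ changes by at most $10^{-5}s_k$. Since $\xi_k$ decreases,
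$$t_{k+1}\ge(1-C\eta_k)\min\{t_k,2.4\}.$$
Iterating gives $t_{k+1}\ge2.4-o(1)$.

*The bound on $M_{k+1}$.* The particles at times $k-1$ and $k$ satisfy $q\le s_{k+1}^2$, by (10) and the estimates above. Hence so do the points $p_j^k$ and $x^{k+1}$. All points of $M_{k+1}$ therefore have norm at most $3s_{k+1}$. □

Let $\delta=\min\{1,\,1.01^{1/\beta}-1\}$, so that $\xi_T\le1.01\,\xi_k$ for $T\le k\le(1+\delta)T$. In what follows $\Lambda\ge10$ is a large constant. It depends only on the parameters and is chosen before $K$. The constants $c,C$ do not depend on it.

**Lemma 5.2** *Let $S\ge k_0$ satisfy $t_S\ge\Lambda$. Then there are times $S<T<U\le(1+\delta/3)T$ such that*
$$t_k\le3.07\quad\text{for all } k\in I:=[T,(1+\delta)T],$$
$$-0.15\le r_U\le-0.149,\qquad 1\le\xi_T/\alpha_U\le C(1+T/\Lambda). \tag{12}$$

**Proof.** Define
$$\psi_k=\min\{4r_k+1,\ 3+x_1^k/\xi_k\}.$$
By (10), $\psi_S<0$. Let $U\le\infty$ be the first time after $S$ with $\psi_U\ge0.4$.

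*(i) A failure at a time $k\in[S,U)$ requires $\alpha_k\ge cs_k$.* By (7), it suffices to find a tested direction with slope at least $s_k/100$. If $r_k\le-0.01$, take $e_1$.

Otherwise $g_2\ge0.4s_k$, and $\psi_k<0.4$ forces $x_1^k<-2.6\xi_k$. In cases (b) and (c), the slope of $d^k$ is $g_2+o(s_k)$ or $\Delta_k+o(s_k)$, hence at least $s_k/5$. In case (a),
$$\frac{3-2r_k}{5-r_k}=\frac{\Delta_k}{-x_1^k}\le0.58 .$$
This gives $r_k\ge0.07$, so $d^k$ has slope at least $0.06s_k$.

*(ii) $U$ is finite.* Otherwise, by (i) and the monotonicity of $q(x^k)$, there is $c'>0$ with $\alpha_k\ge c'\sqrt{q(x^k)}$ for all $k\ge S$. Each success then reduces $q$ by a fixed factor, and each failure reduces $\alpha_k$ by a fixed factor. Thus $q(x^k)$ decays geometrically, which contradicts $s_k\ge2\xi_k$.

*(iii) Choice of $T$.* Suppose $\psi_{k+1}\ge0$. Then iteration $k$ is not in case (c), and (10) gives $t_k<5$. Exact steps along $-e_1$ or $-e_2$ do not increase $r$ or $x_1$. The decrease of $\xi_k$ does not increase the negative ratio $x_1/\xi_k$. Therefore $\psi_{k+1}\le\psi_k+C\eta_k$, unless the move is a search move along $e_1$. In that case $\psi_{k+1}\le\psi_k+10^{-3}$.

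Let $S'$ be the last time before $U$ with $\psi_{S'}\le0.04$. By these estimates, a search move along $e_1$ occurs strictly between $S'$ and $U$. Let $T$ be the time of the first one. Then $0.04<\psi_T\le0.05$, and so $-0.24<r_T<0$.

At time $T$ the direction $e_1$ passes (7), with slope below $0.24s_T$. In case (b), $d^T$ would have slope above $0.25s_T$, and would have been accepted first. So case (a) holds, and $\Delta_T\le(1.5+o(1))\xi_T$.

Since $r_T<0$, (10) gives $-x_1^T\le\frac53\Delta_T$, whence $3+x_1^T/\xi_T\ge0.49$. The minimum defining $\psi_T$ is therefore $4r_T+1$, and $r_T\le-0.2375$. Consequently
$$t_T=\frac{7\Delta_T}{(3-2r_T)\xi_T}\le3.03 .$$
While $t_k\le5$, no move increases $s$ by more than a factor $1+C\eta_k$. By induction and the choice of $\delta$, we get $t_k\le3.07$ throughout $I$.

*(iv) The stepsize is not too small.* An iteration $k\ge S$ lowers $s$ by at most $2\alpha_S+6\eta_ks_k$. Also $s_k\le2s_S$, because $q(x^k)\le q(x^S)$. Since $s_T\le0.31s_S$, we obtain
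$$\alpha_S\ge\frac{s_S}{4T}\ge\frac{\Lambda\xi_T}{4T}.$$
Together with (i), this gives $\xi_T/\alpha_k\le C(1+T/\Lambda)$ for all $k\in I$ with $k\le U$. Also $\alpha_T\le\xi_T$, because iteration $T$ is a success.

*(v) $U$ follows soon after $T$.* Let $k\in I$ with $k<U$. Then $r_k>-0.24$ and $t_k\le3.07$, so $3+x_1^k/\xi_k>0.7$. Hence $\psi_k<0.4$ means $r_k<-0.15$. Any direction accepted at such an iteration has slope at least $0.15s_k$, so a success lowers $q$ by at least $c\alpha_k\xi_T$.

Since $q(x^T)\le C\xi_T^2$, part (iv) allows at most $C(1+T/\Lambda)$ such successes. By (i) and $\alpha_T\le\xi_T$, there are at most $C$ such failures. For $\Lambda$ and then $K$ large, the total is below $\delta T/3$. Thus $U\le(1+\delta/3)T$. Finally, $r_{U-1}<-0.15\le r_U$ gives the bounds on $r_U$. □

The next lemma shows that the swarm cannot prevent the collapse of the stepsize. Its proof tracks the two coordinates separately, since the swarm flattens much faster in the second one.

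**Lemma 5.3** *In the setting of Lemma 5.2, there is $V\in I$ with $\alpha_V\le e^{-cV}$.*

**Proof.** Write $\xi=\xi_T$ and $u_k=-g_1(x^k)$. We divide the iterations from $U$ onwards into blocks. Set $U_0=U$ and $\mu_m=u_{U_m}$, and let $U_{m+1}$ be the first time after $U_m$ with $u_k\le\mu_m/2$. By (11) and Lemma 5.2, $0.29\,\xi\le\mu_0\le0.461\,\xi$.

All estimates below concern times in $I$. We prove by induction that $\mu_m>0$ and that
$$M_{U_m}\text{ has widths at most }B\mu_m\text{ and }B\mu_m^2/\xi\text{ in the two coordinates.} \tag{13}$$
For $m=0$ this follows from (11), with an absolute constant $B\ge1$.

*Inside a block.* Assume (13) and write $\mu=\mu_m$. We claim that, up to and including time $U_{m+1}$,

- $0.49\mu\le u_k\le1.01\mu$;
- every iterate and particle generated from time $U_m$ on differs from $x^{U_m}$ by at most $\mu/6$ in the first coordinate, and by $o(\mu^2/\xi)$ in the second.

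We use induction on $k$. As long as the claim holds, $M_k$ has widths at most $(B+1)\mu$ and $(B+1)\mu^2/\xi$. So the coordinatewise form of (4) gives
$$z_j^k-x^k=\big(O(\eta_k\mu),\ O(\eta_k\mu^2/\xi)\big). \tag{14}$$
Since $u_k\le\xi_k/2$, we have $\Delta_k=(3s_k+2u_k)/7<1.46\,\xi_k$. Hence case (a) holds, and $d^k=-e_1+(z_i^k-z_1^k)/\xi_k$ for some $i$. Using (14), $g_2=O(\xi)$ and $\eta_k\le\kappa\xi_k$, we find
$$g^Td^k=u_k+O(\mu^2)>0 .$$

Thus only swarm moves and search moves along $e_1$ occur. By (14) and summability, the swarm moves of the block total $o(\mu)$ in the first coordinate and $o(\mu^2/\xi)$ in the second. A search move leaves $s$ unchanged and lowers $u$ by $7\alpha_k\le7u_k/N$. Hence $u$ stays in the stated range, and the search moves have total length at most $\mu/7$. With (14), this proves the claim.

*The memory is renewed.* By (10), (14) and the claim, within the block
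$$q(x^{U_m})-q(x^k)=\frac{\mu^2-u_k^2}{14}+o(\mu^2),\qquad q(z_j^k)=q(x^k)+o(\mu^2). \tag{15}$$
At $k=U_{m+1}-1$ we have $u_k\le0.51\mu$. So $z_j^k$ is better than $x^{U_m}$, and hence better than every particle generated before time $U_m$. The personal bests $p_j^k$ were therefore generated inside the block.

The block has at least two iterations, so all of $M_{U_{m+1}}$ is covered by the claim. Since $\mu_{m+1}\ge0.49\mu$, we obtain (13) for $m+1$.

*The length of a block.* A failure in block $m$ requires $(N+\frac72)\alpha_k>u_k\ge\mu_m/2$. Thus $\alpha_k\ge\min\{\alpha_U,c\mu_m\}$ throughout the block. Each success lowers $q$ by at least $\alpha_k\mu_m/4$, whether or not Step 4 prefers a particle to $y^k$. By (15), the block has at most $C(1+\mu_m/\alpha_U)$ successes.

A completed block contains a search move, so $\alpha_{U_{m+1}}\le\mu_m$. Together with $\alpha_U\le\xi$, this shows that each block starts with $\alpha_k\le C\mu_m$. It therefore has at most $C$ failures.

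Since $\mu_m\le2^{-m}\mu_0$, relation (12) shows that the first $m$ blocks use at most
$$C(1+T/\Lambda)+Cm$$
iterations of $I$. For $\Lambda$ and $K$ large, and $m=\lfloor cT\rfloor$ with $c$ small, this is below $\delta T/2$. So these blocks are completed within $I$. At $V=U_m$ we get $\alpha_V\le\mu_{m-1}\le2^{-m}$, and $V\le2T$. □

**Proof of Proposition 5.1.** For $K$ large, $t_{k_0}\ge\Lambda$. Given any $S\ge k_0$ with $t_S\ge\Lambda$, Lemmas 5.1–5.3 provide $V>S$ with
$$2\xi_V\le s_V\le3.07\,\xi_V,\qquad\alpha_V\le e^{-c_0V},$$
where $c_0>0$ is a fixed constant.

Put $S^+=\lfloor e^{c_0V/2}\rfloor>V$. An iteration $k\ge V$ lowers $s$ by at most $2\alpha_V+12\eta_ks_V$. Therefore
$$s_{S^+}\ge(1-o(1))s_V-2e^{-c_0V/2}\ge\xi_V\ge c\,(\log S^+)^{-\beta}.$$
Moreover $t_{S^+}\ge\xi_V/\xi_{S^+}\ge\Lambda$. So the argument can be repeated from $S^+$, indefinitely.

By (10) and (11), $\|\nabla f(x^k)\|$ lies between two constant multiples of $s_k$. The times $S^+$ show that the upper limit in the statement is positive. The times $V$ show that the lower limit is finite, and $t_k\ge2$ shows that it is positive.

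Finally, (3) holds along the run, by (4) and boundedness. Proposition 3.1 gives $\min_{\ell\le k}\|\nabla f(x^\ell)\|=O((\log k)^{-\beta})$. Since $f(x^k)$ is nonincreasing and $\|\nabla f\|^2$ is comparable to $f$, the same bound holds for $\|\nabla f(x^k)\|$. □

## 6 Conclusions

Under the hypotheses of [3, Proposition 7.1], no bound $o((\log k)^{-\beta})$ can be guaranteed for the smallest gradient norm among the first $k$ iterates of DF-2a. This remains true for strongly convex quadratics in the plane, with constants that may depend on the run, and after any null set of initial swarms is discarded. With coordinate directions and a Lipschitz gradient, the bound $O((\log k)^{-\beta})$ does hold.

The loss arises because the stepsize can shrink geometrically while the radius follows a fixed polynomial schedule. The safeguard in Remark 3.1 restores a polynomial bound, with the same evaluation budget per iteration.

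Our exponential and logarithmic lower bounds concern the implementation in Table 1. We do not claim them for implementations that enlarge the stepsize, or for Algorithm DF-1a of [3]. For $\beta\le1$, we have not settled whether Proposition 5.1 holds without summability; Proposition 4.1 does not need it.
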